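\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Competing with the Best Mirror Map in Hindsight:\\ the Optimal Factor is $d^{1/4}$ up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The regret bound of online mirror descent depends on a mirror map, and the right mirror map depends on gradients that are not known in advance. We ask how well a single strategy can compete with the best of these bounds in hindsight, when all mirror maps are allowed and the decision set is an arbitrary compact convex subset of $\R^d$. We prove that some strategy is always within a factor $O(d^{1/4}\log^3(2d))$ of the best bound. The factor does not depend on the horizon, and the strategy only needs to know the decision set. The exponent $1/4$ cannot be improved. The result is information-theoretic: we do not provide an efficient implementation.
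\end{abstract}

\section{Introduction}

In high-dimensional learning problems, the performance of a gradient method depends heavily on the geometry in which it is run. Additive updates are appropriate for some problems, multiplicative updates for others, and a wrong choice can cost a factor polynomial in the dimension $d$. In online mirror descent, this choice is encoded by a strongly convex function, the \emph{mirror map} or regularizer. We refer the reader to~\cite{hazan,orabona} for introductions to this algorithm and to its regret bounds.

The best mirror map depends on the decision set, which is known, and on the gradients, which are not. It is thus natural to try to learn it online, a goal put forward for example in~\cite[Section 5.6]{hazan}. McMahan and Streeter~\cite{ms} proposed to measure success by a \emph{competitive ratio}: the factor between the guarantee of the learner and the best regret bound in hindsight. They obtained constant ratios for quadratic regularizers on some simple decision sets, and left open the case of arbitrary sets and of richer families of regularizers.

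In this paper we treat both extensions at once. We show that, against all the mirror maps and on the worst decision set, the best possible ratio between the regret and the bound in hindsight is $d^{1/4}$, up to a factor $\log^3(2d)$. Our main contribution is the upper bound. It is complemented by an example where quadratic regularizers already force a ratio of order $d^{1/4}$. So, in the worst case, competing with an infinite-dimensional family of convex functions costs essentially the same as competing with matrices.

\subsection{Related works}

Adaptive quadratic regularization goes back to~\cite{ms,adagrad}. Unified analyses for structured families of matrices are given in~\cite{gks,xie}. Quadratic regularizers are not sufficient in general: on the $\ell_1$ ball they can lose a factor $\sqrt{d/\log d}$ with respect to other mirror maps~\cite{levy}.

On the other hand, when the set of possible gradients is known, a well-chosen mirror map is essentially optimal among all online strategies~\cite{sst,gatmiry}. These constructions take the set of gradients as an input. When it is unknown, one can aggregate a list of candidate algorithms~\cite{fkms,cutkosky}, and this was applied to mirror maps in~\cite{masoudian,gms}. The cost grows with the size of the list, so these results do not cover the family of all mirror maps. The strategy of~\cite{zigzag} competes with the empirical Rademacher complexity, with a factor governed by the UMD constant of the norm associated with the decision set. John's theorem bounds this constant by $\sqrt d$. It also shows that gradient descent with an adaptive step size, run in the right coordinates, has ratio $O(\sqrt d)$. We are not aware of a better published ratio for general sets.

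Finally, our proofs borrow several known ideas. We pass to a Bayesian problem by minimax duality, as in~\cite{aabr,bdkp}, and compare regret with mutual information, as in~\cite{rvr}. Chaining of mutual information appears in~\cite{asadi}, and revealing a few random observations to simplify a posterior is a device of~\cite{montanari,rt}. Our trees are a one-sided variant of the shattered trees of~\cite{littlestone,rst}. We bound their size with a balancing game~\cite{spencer} and a rank argument based on polynomials, in the spirit of~\cite{alon,latala}. The step specific to this paper is to use balancing to build a triangular matrix out of low-frequency cosines.

\subsection{Organization of the paper}

Section~\ref{section:notations} defines the benchmark. Section~\ref{section:strategy} describes the strategy and states its regret bound. Section~\ref{section:trees} states the geometric result from which the exponent $1/4$ comes. Section~\ref{section:examples} contains two examples, the second of which gives the lower bound. The proofs are gathered in Section~\ref{section:proofs}.

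\section{Notations and preliminaries}
\label{section:notations}

The letter $C$ denotes a universal constant, whose value may change from line to line. Logarithms, entropies $\mathsf H$ and mutual informations $\mathsf I$ are in base $e$. For a sequence $(O_t)$, we write $O_{<t}$ and $O_{\leq t}$ for its initial segments.

The decision set $\Theta\subset\R^d$ is nonempty, compact and convex. Its width in the direction $g$ is $w(g)=\max_{\theta,\theta'\in\Theta}\ip{g}{\theta-\theta'}$. At round $t$ the learner picks $\theta_t\in\Theta$, and then observes a vector $g_t\in\R^d$. A \emph{strategy} is a map from finite sequences of vectors to $\Theta$. Its regret after $n$ rounds is
\begin{equation}
R_n=\sum_{t=1}^n\ip{g_t}{\theta_t}-\min_{\theta\in\Theta}\sum_{t=1}^n\ip{g_t}{\theta}.
\end{equation}
As usual, upper bounds on $R_n$ apply to convex losses, by taking for $g_t$ a subgradient at $\theta_t$.

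A \emph{mirror map} is a lower semicontinuous function $\psi:\Theta\to[0,1]$, together with a norm for which it is $1$-strongly convex. We write $\|\cdot\|_\psi$ for the \emph{dual} of this norm. The range $[0,1]$ is only a normalization, since the function and the norm can be rescaled together. Mirror descent in its lazy form (follow-the-regularized-leader), with step size $\eta$, satisfies
\begin{equation}
\label{eq:md}
R_n\leq\frac1\eta+\frac\eta2\sum_{t=1}^n\|g_t\|_\psi^2,
\end{equation}
see~\cite{orabona}. The infimum of this bound over $\eta$ and $\psi$ is $\sqrt2\,\mathcal B^{\rm md}(g_1,\dots,g_n)$, where
\begin{equation}
\mathcal B^{\rm md}(g_1,\dots,g_n)=\inf_\psi\Bigl(\sum_{t=1}^n\|g_t\|_\psi^2\Bigr)^{1/2}.
\end{equation}
We write $\mathcal B^{\rm quad}$ when the infimum is restricted to the mirror maps $\psi(\theta)=\frac12(\theta-\theta_0)^TH(\theta-\theta_0)$ with $H$ positive definite and $\|g\|_\psi^2=g^TH^{-1}g$.

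We will only use mirror descent through its regret bound. This allows us to work with a benchmark that is at least as demanding.

\begin{dfn}
A norm $\|\cdot\|_\lambda$ on $\R^d$ is \emph{admissible} if, for every $m\geq1$, some strategy has regret at most $\sqrt{2m}$ on all the sequences of $m$ vectors of its unit ball. Let $\Lambda$ be the set of admissible norms, and
\begin{equation}
\mathcal B(g_1,\dots,g_n)=\inf_{\lambda\in\Lambda}\Bigl(\sum_{t=1}^n\|g_t\|_\lambda^2\Bigr)^{1/2}.
\end{equation}
\end{dfn}

By~\eqref{eq:md}, each $\|\cdot\|_\psi$ is admissible. Thus $\mathcal B\leq\mathcal B^{\rm md}\leq\mathcal B^{\rm quad}<\infty$.

Throughout the paper, $\ell$ is the smallest integer such that $2^\ell\geq32\sqrt d$, and
\begin{equation}
\label{eq:rho}
\rho=100(\ell+1)2^{\ell/2}.
\end{equation}
Note that $5\leq \ell\leq C\log(2d)$, that $\rho^2$ is an integer, and that $\rho\leq Cd^{1/4}\log(2d)$.

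\section{An adaptive strategy}
\label{section:strategy}

In this section, we first obtain a strategy for the sequences whose benchmark is smaller than $1$. We then remove this restriction by restarts.

\subsection{Special case: the scale of the benchmark is known}

We start with a Bayesian statement. The learner knows the joint distribution of the gradients and of a comparator $u$, and plays the posterior mean of $u$.

\begin{prop}
\label{prop:bayes}
There is a number $\kappa\leq Cd^{1/4}\log^3(2d)$, depending only on $d$, with the following property. Let $(g_1,\dots,g_n,u,\lambda)$ be a random element of $(\R^d)^n\times\Theta\times\Lambda$ that takes finitely many values and always satisfies $\sum_{t}\|g_t\|_\lambda^2\leq1$. Then
\begin{equation}
\E\sum_{t=1}^n\ip{g_t}{\E[u\mid g_{<t}]-u}\leq\kappa.
\end{equation}
\end{prop}

The difficulty is that $\lambda$ may depend on the whole sequence, so that it cannot be inferred from the past. By minimax duality, we get a guarantee for individual sequences.

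\begin{prop}
\label{prop:unit}
There is a strategy $\mathcal A$ such that $R_n\leq\kappa$ for every $n$ and every sequence with $\mathcal B(g_1,\dots,g_n)<1$.
\end{prop}

\subsection{The general case}

Put $B_0=0$ and $B_t=\mathcal B(g_1,\dots,g_t)$. This sequence is nondecreasing. As long as $B_{t-1}=0$, the learner plays any point of $\Theta$. For $j\in\mathbb Z$, phase $j$ consists of the rounds $t$ such that $2^{j-1}\leq B_{t-1}<2^j$. At the beginning of phase $j$ the learner starts a new copy of $\mathcal A$. During the phase, it follows the decisions of this copy and feeds it with the vectors $2^{-j}g_t$.

\subsection{Regret analysis}

\begin{thm}
\label{thm:main}
For every nonempty compact convex set $\Theta\subset\R^d$, the above strategy satisfies, for every $n$ and all $g_1,\dots,g_n\in\R^d$,
\begin{equation}
R_n\leq Cd^{1/4}\log^3(2d)\,\mathcal B(g_1,\dots,g_n).
\end{equation}
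In particular, simultaneously for all the mirror maps $\psi$ and all $\eta>0$,
\begin{equation}
R_n\leq Cd^{1/4}\log^3(2d)\Bigl[\frac1\eta+\frac\eta2\sum_{t=1}^n\|g_t\|_\psi^2\Bigr].
\end{equation}
\end{thm}

The strategy is deterministic. The bound has no additive term and requires no bound on the gradients.

\section{The depth of separated trees}
\label{section:trees}

Large regret is usually witnessed by a deep binary tree, in which each node splits the possible comparators according to the value of a linear form. In our problem, each branch of the tree may come with its own admissible norm. Moreover, this norm only controls the gradients that were actually played, and a split can be caused by a gradient played on one of its two sides only. This leads to the following definition.

Consider a finite rooted tree where each internal node has two children, one of which is \emph{marked}. For a leaf $x$ and an internal node $v$ on the path to $x$, put $\chi_v(x)=1$ if this path goes through the marked child of $v$, and $\chi_v(x)=0$ otherwise.

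\begin{dfn}
\label{dfn:tree}
Let $b\geq1$ be an integer. The tree is \emph{$b$-separated} if one can attach $(h_v,\tau_v)\in\R^d\times\R$ to each internal node and $(u_x,\lambda_x)\in\Theta\times\Lambda$ to each leaf in such a way that, whenever $v$ is on the path to $x$:
\begin{enumerate}
\item[(i)] $|\ip{h_v}{u_x}-\tau_v-\chi_v(x)|\leq1/(\rho b)$;
\item[(ii)] if $\chi_v(x)=1$, then $\|h_v\|_{\lambda_x}\leq b$.
\end{enumerate}
\end{dfn}

\begin{prop}
\label{prop:tree}
In a $b$-separated tree, the walk from the root to a leaf that chooses each child by a fair coin has expected length at most $2\rho^2b^2$.
\end{prop}

The idea of the proof is to attach to each leaf an average of cosines, equal to $1$ at this leaf and to $0$ at all the later leaves. Admissibility allows us to choose all the frequencies small. These functions are then close to polynomials of low degree. In dimension $d$, the space of such polynomials is too small when the depth exceeds $\rho^2b^2$, which is of order $b^2\sqrt d\log^2(2d)$.

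\section{Examples}
\label{section:examples}

\subsection{An unknown set of gradients}

\begin{cor}
Let $\mathcal G\subset\R^d$ be a convex body symmetric about the origin, and $V>0$. Assume that for every $m$, some strategy has regret at most $V\sqrt m$ on $\mathcal G^m$. Then the strategy of Theorem~\ref{thm:main}, which knows neither $\mathcal G$ nor $V$, has regret at most $Cd^{1/4}\log^3(2d)V\sqrt n$ on $\mathcal G^n$.
\end{cor}

Indeed, the norm with unit ball $\mathcal G/V$ is admissible, so $\mathcal B\leq V\sqrt n$.

Such a guarantee cannot be deduced from a comparison with $\mathcal B^{\rm quad}$. Let $\Theta$ be the $\ell_1$ ball and $\mathcal G=[-1,1]^d$, so that one can take $V=C\sqrt{\log(2d)}$. A quadratic mirror map must have $H_{ii}\leq2$ for all $i$, and thus ${\rm tr}(H^{-1})\geq d/2$. For sign vectors with $\sum_tg_tg_t^T=nI$, this gives $\mathcal B^{\rm quad}\geq\sqrt{nd/2}$. The corollary gives a regret of order $d^{1/4}\sqrt n$, up to logarithms.

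\subsection{A decision set where the exponent is attained}

\begin{thm}
\label{thm:lower}
For every $d$ there is a symmetric polytope $\Theta\subset\R^d$ such that, for every $n\geq d$ and every strategy, possibly randomized, some sequence $g_1,\dots,g_n$ satisfies $\E R_n>0$ and
\begin{equation}
\E R_n\geq\frac{d^{1/4}}{400}\,\mathcal B^{\rm quad}(g_1,\dots,g_n).
\end{equation}
\end{thm}

As $\mathcal B\leq\mathcal B^{\rm md}\leq\mathcal B^{\rm quad}$, the factor in Theorem~\ref{thm:main} is optimal up to $O(\log^3(2d))$, both for $\mathcal B$ and for $\mathcal B^{\rm md}$.

\section{Proofs}
\label{section:proofs}

The following lemma is the only place where the definition of admissibility is used in the upper bound.

\begin{lemma}
\label{lemma:balance}
Let $\lambda\in\Lambda$, $b>0$ and $A\subset\{1,\dots,m\}$, and let $(h_i)_{i\in A}$ be vectors with $\|h_i\|_\lambda\leq b$. For each $J\subset A$ one can choose signs $(\sigma_i^J)_{i\in J}$ in $\{-1,1\}$, such that $\sigma_i^J$ depends only on $J\cap\{i,\dots,m\}$ and
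\begin{equation}
w\Bigl(\sum_{i\in J}\sigma_i^Jh_i\Bigr)\leq3b\sqrt m.
\end{equation}
In particular, $w(g)\leq3\|g\|_\lambda$ for every $g$.
\end{lemma}

\noindent{\it Proof:} take two copies of the strategy given by admissibility for the horizon $m$. Go through the indices $i\in J$ in decreasing order. If the current decisions of the copies are $\theta$ and $\theta'$, put $\sigma^J_i=1$ when $\ip{h_i}{\theta-\theta'}\geq0$, and $\sigma_i^J=-1$ otherwise. Feed $\sigma^J_ih_i/b$ to the first copy and its opposite to the second. Complete both sequences with zeros. The signs have the required dependence on $J$, and the sum of the losses of the two copies is nonnegative. So, with $z=\sum_{i\in J}\sigma_i^Jh_i$, the sum of their regrets is at least
\[
-\min_{\theta\in\Theta}\ip{z/b}{\theta}-\min_{\theta\in\Theta}\ip{-z/b}{\theta}=w(z)/b.
\]
It is also at most $2\sqrt{2m}\leq3\sqrt m$. The last claim is the case $m=1$. $\square$

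\medskip
\noindent{\it Proof of Proposition~\ref{prop:tree}:} put $m=\rho^2b^2$. We will show that a $b$-separated tree has at most $2^{m-1}$ nodes at depth $m$. This is enough. Indeed, the subtree below any node is $b$-separated, so from any node the walk makes $m$ more steps with probability at most $1/2$. Its expected length is then at most $\sum_{q\geq0}m2^{-q}=2m$.

Assume that there are $N>2^{m-1}$ nodes at depth $m$. Choose one leaf below or equal to each of them, and let $\mathcal X$ be the set of these $N\leq 2^m$ leaves. For $x\in\mathcal X$, let $v_1(x),\dots,v_m(x)$ be the first $m$ nodes on the path to $x$, starting with the root.

\smallskip
\emph{Step 1: making the splits exact.} Define $e(x)\in\R^m$ by
\[
e_i(x)=\tau_v+\chi_v(x)-\ip{h_v}{u_x},\qquad v=v_i(x).
\]
By (i), $|e_i(x)|\leq1/\sqrt m$. Put $\tilde u_x=(u_x,e(x))\in\R^{d+m}$. For an internal node $v$ at depth $i-1<m$, let $\tilde h_v\in\R^{d+m}$ be $h_v$ followed by the $i$th basis vector of $\R^m$. Then
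\begin{equation}
\label{eq:exact}
\ip{\tilde h_v}{\tilde u_x}=\tau_v+\chi_v(x)\quad\text{for }v\in\{v_1(x),\dots,v_m(x)\}.
\end{equation}

\emph{Step 2: a triangular matrix.} Fix $x\in\mathcal X$ and let $A_x=\{i\leq m:\chi_{v_i(x)}(x)=1\}$. By (ii), Lemma~\ref{lemma:balance} applies to $\lambda_x$ and $(h_{v_i(x)})_{i\in A_x}$. With the signs it provides, put $z_{x,J}=\sum_{i\in J}\sigma_i^J\tilde h_{v_i(x)}$ for $J\subset A_x$. For every $y\in\mathcal X$,
\begin{equation}
\label{eq:freq}
\pi|\ip{z_{x,J}}{\tilde u_y-\tilde u_x}|\leq\pi(3b\sqrt m+2\sqrt m)\leq16b\sqrt m.
\end{equation}
Define the $N\times N$ matrix
\begin{equation}
K(x,y)=2^{-|A_x|}\sum_{J\subset A_x}\cos\bigl(\pi\ip{z_{x,J}}{\tilde u_y-\tilde u_x}\bigr).
\end{equation}
Its diagonal entries are equal to $1$. Order $\mathcal X$ lexicographically, marked children first, and let $x$ precede $y$. The two paths separate at a node $v_i(x)$ with $i\in A_x$. By~\eqref{eq:exact}, the number $\ip{\tilde h_{v_j(x)}}{\tilde u_y-\tilde u_x}$ is $0$ for $j<i$ and $-1$ for $j=i$. Pair each set $J$ that does not contain $i$ with $J\cup\{i\}$. The signs of the indices larger than $i$ are the same for these two sets, and the indices smaller than $i$ contribute nothing. The two arguments of the cosine thus differ by $\pm\pi$, and the two terms cancel. So $K(x,y)=0$. The matrix is triangular, and
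\begin{equation}
\label{eq:det}
\det K=1.
\end{equation}

\emph{Step 3: approximation by a matrix of small rank.} Consider the integer
\[
k=\frac m{\ell+1}=10^4b^2(\ell+1)2^\ell.
\]
Let $K'$ be obtained from $K$ by replacing the cosine by its Taylor polynomial of degree $k-1$ at $0$. By~\eqref{eq:freq} and $k!\geq(k/e)^k$, the entries of $K-K'$ are at most $\delta$ in absolute value, where
\begin{equation}
\delta^2=\Bigl(\frac{256e^2b^2m}{k^2}\Bigr)^k=\Bigl(\frac{256e^2}{10^4\,2^\ell}\Bigr)^k\leq2^{-(\ell+2)k}=2^{-m-k}.
\end{equation}
Each row of $K'$ is a polynomial of degree less than $k$ in $\tilde u_y\in\R^{d+m}$. Hence
\begin{equation}
{\rm rank}(K')\leq\binom{d+m+k}{k}\leq\bigl[e(d/k+\ell+2)\bigr]^k\leq2^{\ell k}=2^{m-k}=:r,
\end{equation}
where we used $d/k\leq2^\ell/1024$ and $\ell\geq5$. As $2^k\geq4k^2\geq4m$, we have $r\leq2^m/(4m)<N/(2m)$.

Let $s_1\geq\dots\geq s_N$ be the singular values of $K$. The entries of $K$ are in $[-1,1]$, so $s_1\leq N\leq2^m$ and
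\[
\prod_{i\leq r}s_i^2\leq2^{2mr}<2^N.
\]
By the Eckart--Young theorem, $\sum_{i>r}s_i^2\leq N^2\delta^2$. Since $N-r\geq N/2$ and $2N\delta^2\leq2^{1-k}\leq1/4$, the inequality of arithmetic and geometric means gives
\[
\prod_{i>r}s_i^2\leq\Bigl(\frac{N^2\delta^2}{N-r}\Bigr)^{N-r}\leq4^{-N/2}=2^{-N}.
\]
So $(\det K)^2<1$, which contradicts~\eqref{eq:det}. $\square$

\medskip
We now prepare the proof of Proposition~\ref{prop:bayes}. We will give more and more side information to the learner, and bound what it gains at each stage.

Fix $(g_1,\dots,g_n,u,\lambda)$ as in the proposition, on a finite probability space, and put $c_t=\|g_t\|_\lambda$. Thus $\sum_tc_t^2\leq1$ and $w(g_t)\leq3c_t$. An \emph{observation process} is a sequence of random variables $O=(O_0,\dots,O_n)$ such that $g_t$ is a function of $O_t$ for each $t\geq1$. A \emph{refinement} of $O$ is a process $O'_t=(O_t,M_t)$, where the messages $M_0,\dots,M_n$ are defined on a finite extension of the probability space. For $s>0$, we use the Huber function
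\begin{equation}
\label{eq:huber}
\phi_s(y)=\max_{|\beta|\leq1}\Bigl(\beta y-\frac{\beta^2}{4s}\Bigr)\leq\min(sy^2,|y|).
\end{equation}
It is even and convex, and $\phi_s(2y)\leq4\phi_s(y)$. Hence $\phi_s(y+z)\leq2\phi_s(y)+2\phi_s(z)$. Define
\begin{align}
\mathcal R(O)&=\sum_{t=1}^n\E\ip{g_t}{\E[u\mid O_{<t}]-u},\\
\mathcal V_s(O)&=\sum_{t=1}^n\E\,\phi_s(\ip{g_t}{u-u'_t}),\\
\mathcal I(O,O')&=\sum_{t=0}^n\mathsf I(O;M_t\mid O_{\leq t},M_{<t}).
\end{align}
Here, given $O_{<t}$, the point $u'_t$ has the same distribution as $u$ and is independent of all the other variables.

\begin{lemma}
\label{lemma:compare}
For every refinement $O'$ of $O$ and every $s>0$,
\begin{equation}
\mathcal R(O)-\mathcal R(O')\leq6\mathcal V_s(O)+2\mathcal V_s(O')+\frac{\mathcal I(O,O')}{2s}.
\end{equation}
\end{lemma}

\noindent{\it Proof:} let $P$ and $Q$ be two distributions on a finite set, with masses $p$ and $q$, and let $f$ be a function on this set. Take $\beta=(p-q)/(p+q)$ in~\eqref{eq:huber}, multiply by $p+q$ and sum. Since
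\[
\sum\frac{(p-q)^2}{p+q}\leq2\sum(\sqrt p-\sqrt q)^2\leq2\,{\rm KL}(P,Q),
\]
we obtain
\begin{equation}
\label{eq:change}
\E_Pf-\E_Qf\leq\E_P\phi_s(f)+\E_Q\phi_s(f)+\frac{{\rm KL}(P,Q)}{2s}.
\end{equation}

Fix $t\geq1$ and condition on $O_{<t}$. Put $\mu=\E[u\mid O_{<t}]$, $\mu'=\E[u\mid O_{<t},M_{<t}]$ and $f=\ip{g_t}{\mu-\mu'}$. Let $P$ be the distribution of $(g_t,M_{<t})$, and $Q$ the product of its two marginals. Then $\E_Qf=0$, because $\mu'$ has mean $\mu$. Let $V$ and $V'$ be the $t$th terms of $\mathcal V_s(O)$ and $\mathcal V_s(O')$, conditionally on $O_{<t}$. By Jensen's inequality,
\[
\E_P\phi_s(f)\leq2\E\phi_s(\ip{g_t}{\mu-u})+2\E\phi_s(\ip{g_t}{u-\mu'})\leq2V+2V'.
\]
To realize $Q$, take a copy $(\tilde u,\tilde M_{<t})$ of $(u,M_{<t})$ that is independent of $(g_t,u)$, and replace $\mu'$ by $\tilde\mu=\E[\tilde u\mid\tilde M_{<t}]$. Jensen's inequality gives
\[
\E\phi_s(\ip{g_t}{u-\tilde\mu})\leq\E\phi_s(\ip{g_t}{u-\tilde u})=V,
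\]
so the same splitting yields $\E_Q\phi_s(f)\leq4V$.

Plug these bounds in~\eqref{eq:change}, average over $O_{<t}$ and sum over $t$. The left-hand side becomes $\mathcal R(O)-\mathcal R(O')$. The sum of the divergences is
\[
\sum_t\mathsf I(g_t;M_{<t}\mid O_{<t})\leq\sum_t\mathsf I(O_t;M_{<t}\mid O_{<t})=\mathsf H(O)-\sum_{t=0}^n\mathsf H(O_t\mid O_{<t},M_{<t}).
\]
The last expression is $\mathcal I(O,O')$, by the chain rule applied to $\mathsf H(O)=\mathsf I(O;O_0,M_0,\dots,O_n,M_n)$. $\square$

\medskip
In what follows, $a_i=2^{2-i}$ for $i\geq0$, and $S=\rho4^\ell$.

\begin{lemma}
\label{lemma:coarse}
Let $1\leq i\leq\ell$. Every observation process $O$ has a refinement $O'$ such that $\mathcal I(O,O')\leq C\ell\rho^24^i$ and
\begin{equation}
\mathcal V_s(O')\leq sa_i^2+6\rho\ell\quad\text{for all }0<s\leq S.
\end{equation}
\end{lemma}

\noindent{\it Proof:} let $\omega$ denote the outcome of the probability space that carries $O$. Put $D=\lceil S\rceil$ and $p(g)=\min(1,S^2w(g)^2)$. For each $g$ with $w(g)>0$, divide the interval $\{\ip g\theta:\theta\in\Theta\}$ into $D$ cells of length $w(g)/D$.

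\smallskip
\emph{Step 1: the messages.} The message $M_0$ is empty. Assume that $M_{<t}$ is defined, and call $(O_{<t},M_{<t})$ the past. Draw $\omega'_t$ from the conditional distribution of $\omega$ given the past, using fresh randomness. Draw an independent fair bit $\zeta_t$. Put $(\omega^+,\omega^-)=(\omega,\omega_t')$ if $\zeta_t=1$, and $(\omega^+,\omega^-)=(\omega_t',\omega)$ if $\zeta_t=0$. Let
\[
g=g_t(\omega^+),\qquad c=c_t(\omega^+),\qquad y=\ip{g}{u(\omega^+)-u(\omega^-)}.
\]
Draw a Bernoulli variable $\xi_t$ with parameter $p(g)$. For $1\leq j\leq i$, we say that there is an \emph{alarm of type $j$} if $\xi_t=1$ and $a_jc<|y|\leq a_{j-1}c$. In this case, the record $Y_t$ consists of $g$, $j$, the cell of $\ip g{u(\omega^+)}$ and the cell of $\ip g{u(\omega^-)}$, and we put $M_t=(Y_t,\zeta_t)$. If there is no alarm, $Y_t$ and $M_t$ are empty.

Given the past, $\omega$ and $\omega'_t$ are independent and identically distributed. So, given the past, $(\omega^+,\omega^-)$ has the same distribution as $(\omega,\omega'_t)$, and $Y_t$ is independent of $\zeta_t$.

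\smallskip
\emph{Step 2: there are few alarms.} Let $N_j$ be the total number of alarms of type $j$. We claim that
\begin{equation}
\label{eq:alarms}
\E N_j\leq2\rho^24^{j-1}.
\end{equation}
Write the transcript in the following order: first $O_0$, and then, for each $t$, the record $Y_t$, the bit $\zeta_t$ if there is an alarm, and $O_t$. The prefixes of positive probability form a finite tree. Call a prefix a \emph{fork} if it ends with a record of type $j$. By Step 1, a fork has two children, each of conditional probability $1/2$. Mark the child $\zeta_t=1$.

At each internal node that is not a fork, keep only one child, for which the conditional expectation of $N_j$ is maximal. Consider the walk in the pruned tree that uses fair coins at the forks. The conditional expectation of $N_j$ given the current prefix is a submartingale along this walk. So the expected number of forks that the walk meets is at least $\E N_j$. Contract all the nodes with a single child. By Proposition~\ref{prop:tree}, it only remains to check that the resulting binary tree is $b$-separated, with $b=2/a_j=2^{j-1}$.

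For each leaf $x$, choose an outcome $\omega_x$ that has positive probability jointly with the transcript $x$. Put $u_x=u(\omega_x)$ and $\lambda_x=\lambda(\omega_x)$. Consider a fork $v$, at time $t$. Let $g$ be the vector in its record, $\gamma^+$ and $\gamma^-$ the centers of its two cells, and $\Delta=\gamma^+-\gamma^-$. Let $x$ be any leaf on the marked side of $v$. Then $g_t(\omega_x)=g$. Moreover, the two cells contain points at distance larger than $a_jc$, where $c=\|g\|_{\lambda_x}>0$. As $w(g)\leq3c$ and $D\geq6/a_j$,
\begin{equation}
\label{eq:gap}
|\Delta|\geq a_jc-\frac{w(g)}D\geq\frac{a_jc}2\geq\frac{a_jw(g)}6.
\end{equation}
Put $h_v=g/\Delta$ and $\tau_v=\gamma^-/\Delta$. By~\eqref{eq:gap}, $\|h_v\|_{\lambda_x}\leq2/a_j=b$, which is (ii). Now let $x$ be any leaf below $v$. The number $\ip g{u_x}$ lies in the cell of center $\gamma^+$ if $\chi_v(x)=1$, and in the cell of center $\gamma^-$ otherwise. Thus
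\[
|\ip{h_v}{u_x}-\tau_v-\chi_v(x)|\leq\frac{w(g)}{2D|\Delta|}\leq\frac3{Da_j}=\frac{3b}{2D}\leq\frac1{\rho b},
\]
since $D\geq\rho4^\ell\geq4\rho b^2$. This is (i), and~\eqref{eq:alarms} follows.

\smallskip
\emph{Step 3: the bound on $\mathcal V_s(O')$.} Let $y_t=\ip{g_t}{u-u(\omega'_t)}$, so that $\mathcal V_s(O')=\sum_t\E\phi_s(y_t)$. The rounds with $|y_t|\leq a_ic_t$ contribute at most $sa_i^2$. Since $|y_t|\leq w(g_t)\leq a_0c_t$, in every other round one of the events
\[
F_{t,j}=\{a_jc_t<|y_t|\leq a_{j-1}c_t\},\qquad1\leq j\leq i,
\]
occurs. For $s\leq S$, inequality~\eqref{eq:huber} gives $\phi_s(y_t)\leq|y_t|\sqrt{p(g_t)}$. By Step 1, $\sum_t\E[p(g_t)\mathbf 1_{F_{t,j}}]=\E N_j$. So, by the Cauchy--Schwarz inequality and~\eqref{eq:alarms},
\[
\sum_t\E[\phi_s(y_t)\mathbf 1_{F_{t,j}}]\leq a_{j-1}\Bigl(\E\sum_tc_t^2\Bigr)^{1/2}(\E N_j)^{1/2}\leq4\sqrt2\,\rho\leq6\rho.
\]
Summing over $j\leq i\leq\ell$ gives the bound.

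\smallskip
\emph{Step 4: the bound on $\mathcal I(O,O')$.} Let $Z_t=(\omega'_t,\zeta_t,\xi_t)$. The distribution of $Z_t$ given $(\omega,M_{<t})$ depends only on $(O_{\leq t},M_{<t})$. Thus $\mathsf I(O;Z_t\mid O_{\leq t},M_{<t})=0$, and
\[
\mathsf I(O;M_t\mid O_{\leq t},M_{<t})\leq\mathsf I(O;M_t\mid Z_t,O_{\leq t},M_{<t})\leq\mathsf H(M_t\mid Z_t,O_t).
\]
The pair $(Z_t,O_t)$ determines $g$ and $\zeta_t$. If $\xi_t=0$, the message is empty. If $\xi_t=1$, it is empty or takes one of at most $\ell D^2$ other values. In the latter case, we bound the entropy by the cross-entropy with respect to the weights $1-D^{-2}$ for the empty message and $1/(\ell D^4)$ for each other value. These weights sum to at most $1$, so
\[
\mathsf H(M_t\mid Z_t,O_t)\leq\frac2{D^2}\,\mathbb P(\xi_t=1)+\log(\ell D^4)\,\mathbb P(\text{alarm at time }t).
\]
Now $\sum_t\mathbb P(\xi_t=1)=\sum_t\E p(g_t)\leq9S^2$. By~\eqref{eq:alarms}, the expected number of alarms is at most $\rho^24^i$. Hence $\mathcal I(O,O')\leq18+\rho^24^i\log(\ell D^4)\leq C\ell\rho^24^i$. $\square$

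\medskip
At the finer scales, a volumetric argument is sufficient.

\begin{lemma}
\label{lemma:fine}
Let $i>\ell$. Every observation process $O$ has a refinement $O'$ such that $\mathcal I(O,O')\leq di$, $\mathcal R(O')\leq a_i\sqrt n$, and $\mathcal V_s(O')\leq sa_i^2$ for all $s>0$.
\end{lemma}

\noindent{\it Proof:} the set $W=\Theta-\Theta$ is convex and symmetric, and contains a translate of $\Theta$. By the usual volume bound in its linear span, $W$ is covered by at most $(1+12/a_i)^d\leq e^{di}$ translates of $(a_i/6)W$. So $\Theta$ has a partition into at most $e^{di}$ parts, such that the difference of two points of the same part is in $(a_i/3)W$. Let $M_0$ be the part that contains $u$, and let the other messages be empty. Then $\mathcal I(O,O')\leq\mathsf H(M_0)\leq di$. For the process $O'$ we always have $|\ip{g_t}{u-u'_t}|\leq a_iw(g_t)/3\leq a_ic_t$. This gives the two other bounds. $\square$

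\medskip
\noindent{\it Proof of Proposition~\ref{prop:bayes}:} let $O^0$ be the process with $O^0_0$ constant and $O^0_t=g_t$. We have to bound $\mathcal R(O^0)$. Note that $\mathcal V_s(O^0)\leq sa_0^2$, because $w(g_t)\leq a_0c_t$. For $i\geq1$, let $O^i$ be the refinement of $O^{i-1}$ given by Lemma~\ref{lemma:coarse} if $i\leq\ell$, and by Lemma~\ref{lemma:fine} otherwise. We apply Lemma~\ref{lemma:compare} to each pair $(O^i,O^{i+1})$.

For $0\leq i\leq\ell$, take $s=\rho4^i\leq S$. Both $\mathcal V_s(O^i)$ and $\mathcal V_s(O^{i+1})$ are at most $16\rho+6\rho\ell$. Moreover, $\mathcal I(O^i,O^{i+1})\leq C\ell\rho^24^i$; for $i=\ell$, this follows from $d\leq4^\ell$. So
\[
\mathcal R(O^i)-\mathcal R(O^{i+1})\leq C\rho\ell.
\]
For $i>\ell$, take $s=\rho2^{i+\ell}$. Using $d\leq4^\ell$ again, we get
\[
\mathcal R(O^i)-\mathcal R(O^{i+1})\leq8sa_i^2+\frac{d(i+1)}{2s}\leq(128\rho+i+1)2^{\ell-i}.
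\]
Sum these inequalities over $i<q$, for some $q>\ell$. This gives $\mathcal R(O^0)\leq C\rho\ell^2+a_q\sqrt n$. Let $q\to\infty$ and put $\kappa=C\rho\ell^2$. By~\eqref{eq:rho}, $\kappa\leq Cd^{1/4}\log^3(2d)$. $\square$

\medskip
\noindent{\it Proof of Proposition~\ref{prop:unit}:} the set of strategies is a product of copies of $\Theta$. It is convex, and compact for the product topology. Call \emph{instance} a finite sequence with $\mathcal B<1$, together with a comparator $u\in\Theta$. On a given instance, $\sum_t\ip{g_t}{\theta_t-u}$ is a continuous affine function of the strategy. By compactness, it is enough to find, for each finite family of instances, a strategy for which all these functions are at most $\kappa$.

Complete the sequences of the family with zeros, so that they have the same length. For each of them, choose $\lambda\in\Lambda$ with $\sum_t\|g_t\|_\lambda^2\leq1$. For any distribution on the family, Proposition~\ref{prop:bayes} shows that the strategy $\theta_t=\E[u\mid g_{<t}]$, defined arbitrarily on histories of probability zero, achieves an average of at most $\kappa$. The minimax theorem then provides a strategy that achieves at most $\kappa$ on each instance of the family. $\square$

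\medskip
\noindent{\it Proof of Theorem~\ref{thm:main}:} when the rounds are divided into blocks, the regret is at most the sum of the regrets on the blocks. By Lemma~\ref{lemma:balance}, the regret on a single round $t$ is at most $w(g_t)\leq3B_t$. We count the rounds with $B_{t-1}=0$ as an initial phase, and we treat the last round of each phase, within $\{1,\dots,n\}$, as a separate block.

The other rounds of the initial phase have $B_t=0$, and cost nothing. The other rounds of phase $j$ have $B_t<2^j$. Removing vectors from a sequence cannot increase $\mathcal B$, so the sequence given to $\mathcal A$ in these rounds has $\mathcal B<1$. By Proposition~\ref{prop:unit}, they cost at most $\kappa2^j$ in total.

Now let $t$ be the last round of a phase. If $t=n$, it costs at most $3B_n$. Otherwise, it costs at most $3B_t<3\cdot2^{j'}$, where $j'$ is the phase that starts at round $t+1$. Each phase $j$ that occurs satisfies $2^j\leq2B_n$, so the sum of $2^j$ over these phases is at most $4B_n$. We conclude that $R_n\leq(4\kappa+15)B_n$. The second statement follows from $\mathcal B\leq\mathcal B^{\rm md}$. $\square$

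\medskip
\noindent{\it Proof of Theorem~\ref{thm:lower}:} if $d<120^2$, take $\Theta=[-1,1]^d$. Let $g_1$ be the first basis vector with a random sign, and let the other vectors be zero. Then $\E R_n=1$ and $\mathcal B^{\rm quad}\leq1$, which is enough. From now on, $k=\lfloor\sqrt d/120\rfloor\geq1$.

\smallskip
\emph{Step 1: the decision set.} Consider the complete binary tree of depth $k$. For a leaf $x$, let $P_x$ be the set of the $k$ nodes on the path to $x$, root excluded, and $P'_x$ the set of their siblings. We will choose vectors $f_v\in\R^d$, and put
\[
u_x=\sum_{v\in P_x}f_v,\qquad\Theta={\rm conv}\{\pm u_x:x\text{ is a leaf}\}.
\]
We require that, for all the leaves $x$ and $y$,
\begin{equation}
\label{eq:rip}
\sum_{v\in P_x\cup P_x'}\bigl(\ip{f_v}{u_y}-\mathbf 1_{\{v\in P_y\}}\bigr)^2\leq\frac1{64}.
\end{equation}
Take the $f_v$ independent, with distribution $\mathcal N(0,I/d)$. With probability at least $1-2e^{-s^2/2}$, the singular values of a matrix made of $q\leq d$ such columns are all within $(\sqrt q+s)/\sqrt d$ of $1$, see~\cite[Theorem II.13]{ds}. Apply this with $s=3\sqrt k$ to the columns indexed by $P_x\cup P_x'\cup P_y$, for which $q\leq3k$. As $2\cdot4^ke^{-9k/2}<1$, some choice of the vectors satisfies these bounds for all the pairs $(x,y)$. The corresponding Gram matrices are then within $15\sqrt{k/d}\leq1/(8\sqrt k)$ of the identity in operator norm. Multiplying by the indicator vector of $P_y$, which has norm $\sqrt k$, gives~\eqref{eq:rip}.

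\smallskip
\emph{Step 2: the gradients.} A token starts at the root. A round $t\leq k^2$ is \emph{active} if the token is at an internal node; let $v'$ and $v''$ be the children of this node. In an active round, with probability $1/k$ the token jumps to one of the two children, chosen uniformly. We put
\[
g_t=\varepsilon_t-\frac{f_{v'}+f_{v''}}{2k},
\]
where $\varepsilon_t=0$ if there is no jump, and otherwise $\varepsilon_t$ is the vector of the child that was \emph{not} chosen. In all the other rounds, $g_t=0$. Note that $k^2\leq d\leq n$.

Each $g_t$ has mean zero given the past, so the expected loss of any strategy is zero. Let $N$ be the number of jumps and $L$ the number of active rounds, so that $\E L=k\,\E N$. Let $x$ be a leaf below or equal to the final position of the token. By~\eqref{eq:rip},
\[
\sum_t\ip{g_t}{u_x}\leq\frac N8-\frac{3L}{8k},
\]
and thus $\E R_n\geq\E N/4$. Now $N$ has the distribution of $\min(k,Z)$, where $Z$ is binomial with mean $k$ and variance at most $k$. So $\E N=k-\frac12\E|Z-k|\geq k/2$. Therefore some realization of the sequence gives $\E R_n\geq k/8$, the expectation now being over the randomness of the strategy only.

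\smallskip
\emph{Step 3: the benchmark.} For any realization, with $x$ as above, put
\[
H=\frac12\sum_{v\in P'_x}f_vf_v^T+\frac1{2k}\sum_{v\in P_x}f_vf_v^T+\epsilon I.
\]
A path $P_y$ contains at most one node of $P'_x$. So~\eqref{eq:rip} gives $u_y^THu_y\leq(9/8)^2+\epsilon\, u_y^Tu_y$ for every leaf $y$. For $\epsilon>0$ small enough, $\psi(\theta)=\frac12\theta^TH\theta$ is thus at most $1$ on $\Theta$, and it is a mirror map. We have $\|f_v\|_\psi\leq\sqrt2$ for $v\in P_x'$, and $\|f_v\|_\psi\leq\sqrt{2k}$ for $v\in P_x$. There are at most $k$ jumps, each with $\|\varepsilon_t\|_\psi^2\leq2$. There are at most $k^2$ active rounds, each with $\|g_t-\varepsilon_t\|_\psi^2\leq2/k$. By the triangle inequality, $\mathcal B^{\rm quad}\leq2\sqrt{2k}\leq3\sqrt k$.

For the realization found in Step 2, we get $\E R_n\geq(\sqrt k/24)\,\mathcal B^{\rm quad}$. As $k\geq\sqrt d/240$, we have $\sqrt k/24\geq d^{1/4}/400$. $\square$

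\section{Conclusion}

We determined, up to a factor $\log^3(2d)$, the worst-case price of not knowing the right mirror map: it is $d^{1/4}$. Three questions are left open. The first is whether the logarithms in Theorem~\ref{thm:main} are needed. The second is to characterize the best ratio for a given decision set, rather than for the worst one. The third is computational. Our strategy comes from a minimax argument and uses the value of $\mathcal B$, and we do not know whether a polynomial-time algorithm can achieve the same ratio.

\begin{thebibliography}{99}

\bibitem{aabr} Abernethy, J., Agarwal, A., Bartlett, P. L., and Rakhlin, A. A stochastic view of optimal regret through minimax duality. In \emph{Conference on Learning Theory}, 2009.

\bibitem{alon} Alon, N. Perturbed identity matrices have high rank: proof and applications. \emph{Combinatorics, Probability and Computing}, 18:3--15, 2009.

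\bibitem{asadi} Asadi, A. R., Abbe, E., and Verd\'u, S. Chaining mutual information and tightening generalization bounds. In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{bdkp} Bubeck, S., Dekel, O., Koren, T., and Peres, Y. Bandit convex optimization: $\sqrt T$ regret in one dimension. In \emph{Conference on Learning Theory}, 2015.

\bibitem{cutkosky} Cutkosky, A. Combining online learning guarantees. In \emph{Conference on Learning Theory}, 2019.

\bibitem{ds} Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1, pp.\ 317--366, 2001.

\bibitem{adagrad} Duchi, J., Hazan, E., and Singer, Y. Adaptive subgradient methods for online learning and stochastic optimization. \emph{Journal of Machine Learning Research}, 12:2121--2159, 2011.

\bibitem{fkms} Foster, D. J., Kale, S., Mohri, M., and Sridharan, K. Parameter-free online learning via model selection. In \emph{Advances in Neural Information Processing Systems}, 2017.

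\bibitem{zigzag} Foster, D. J., Rakhlin, A., and Sridharan, K. ZigZag: a new approach to adaptive online learning. In \emph{Conference on Learning Theory}, 2017.

\bibitem{gatmiry} Gatmiry, K., Schneider, J., and Jegelka, S. Computing optimal regularizers for online linear optimization. \emph{arXiv preprint}, 2024.

\bibitem{gms} Gupta, S., Moondra, J., and Singh, M. Block-norm geometries for online mirror descent with sparse losses. \emph{arXiv preprint arXiv:2602.13177}, 2026.

\bibitem{gks} Gupta, V., Koren, T., and Singer, Y. A unified approach to adaptive regularization in online and stochastic optimization. \emph{arXiv preprint arXiv:1706.06569}, 2017.

\bibitem{hazan} Hazan, E. Introduction to online convex optimization. \emph{arXiv preprint arXiv:1909.05207}, 2019.

\bibitem{latala} Lata{\l}a, R. and Nayar, P. Hadamard products and bounds on moments of random vectors. \emph{Advances in Mathematics}, 375, 2020.

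\bibitem{levy} Levy, D. and Duchi, J. C. Necessary and sufficient geometries for gradient methods. In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{littlestone} Littlestone, N. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem{masoudian} Masoudian, S., Arabzadeh, A., Jafari Siavoshani, M., Jalal, M., and Amouzad, A. Adaptive online learning for gradient-based optimizers. \emph{arXiv preprint arXiv:1906.00290}, 2019.

\bibitem{ms} McMahan, H. B. and Streeter, M. Adaptive bound optimization for online convex optimization. In \emph{Conference on Learning Theory}, 2010.

\bibitem{montanari} Montanari, A. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19:385--403, 2008.

\bibitem{orabona} Orabona, F. A modern introduction to online learning. \emph{arXiv preprint arXiv:1912.13213}, 2019.

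\bibitem{rt} Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Symposium on Discrete Algorithms}, 2012.

\bibitem{rst} Rakhlin, A., Sridharan, K., and Tewari, A. Online learning via sequential complexities. \emph{Journal of Machine Learning Research}, 16:155--186, 2015.

\bibitem{rvr} Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17(68):1--30, 2016.

\bibitem{spencer} Spencer, J. Balancing games. \emph{Journal of Combinatorial Theory, Series B}, 23:68--74, 1977.

\bibitem{sst} Srebro, N., Sridharan, K., and Tewari, A. On the universality of online mirror descent. In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{xie} Xie, S., Wang, T., Reddi, S., Kumar, S., and Li, Z. Structured preconditioners in adaptive optimization: a unified analysis. \emph{arXiv preprint arXiv:2503.10537}, 2025.

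\end{thebibliography}

\end{document}
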